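# Minimax PAC-Bayesian bounds for every function of the Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how finely the spectrum of a Gram matrix $G$ can be filtered from a heavy-tailed, contaminated sample, and how the answer varies along the spectrum. Near the level $x$ the sampling resolution is $x\sqrt{\kappa\mathcal N(x)/n}$, where $\kappa$ is the kurtosis and $\mathcal N$ the effective dimension. We construct one estimator $\widehat G$ such that $f(\widehat G)$ is minimax in operator norm for every continuous $f$ and on every class defined by a bound on $\mathcal N$, up to numerical constants in the risk and in the sample size. The risk is a scalar modulus of continuity of $f$ at the above resolution, plus an operator modulus of continuity at a scale set by the confidence level and the contamination. We deduce the exact rates for PCA with a smooth or piecewise linear cut-off, and for fractional powers of $G$.

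**Contents.** 1. Introduction. 2. Preliminaries. 3. Estimate of the effective dimension. 4. Robust functional calculus. 5. Exact rates for smooth cut-offs. 6. Proofs. A. Functions of symmetric matrices.

## 1. Introduction

Principal Component Analysis (PCA) compresses a random vector $X\in\mathbb R^d$ by keeping its coordinates along the leading eigenvectors of the Gram matrix
$$G=\mathbb E(XX^\top),$$
whose eigenvalues we denote by $\lambda_1\ge\dots\ge\lambda_d$. The projector involved is a step function of $G$, and it is unstable unless the step falls in a gap of the spectrum.

Giulini [11] proposed to replace the step by a $1/L$-Lipschitz function $f$. Her bound on the error for $f(G)$ is expressed through the accuracy of a robust estimator at the top of the spectrum, and is of order $n^{-1/4}$ in the worst case. Yet that estimator, taken from [12], is more accurate in directions of low variance. This suggests a question: *how sharp can a cut-off be, depending on where it is placed?* More generally, what is the best accuracy for $f(G)$, given $f$ and the decay of the spectrum?

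For $f(x)=x$, the optimal dimension-free error $\beta$ under bounded kurtosis is known from Catoni and Giulini [7], Abdalla and Zhivotovskiy [2] and Oliveira and Rico [15]. Its leading term is $\sqrt{\kappa\lambda_1\mathbf{Tr}(G)/n}$. The inequalities of Aleksandrov and Peller [3] turn this into $L^{-1}\beta\log(e\lambda_1/\beta)$ for a Lipschitz cut-off, wherever it is placed. Bounds sensitive to the direction or to a regularization level are given in [12], by Ostrovskii and Rudi [16] and by Abdalla and Mendelson [1]. They concern quadratic forms, and transferring them to a Lipschitz $f$ again puts a logarithm on the whole error. Koltchinskii [13] studies $f(G)$ for Gaussian data and smooth $f$.

We show that, for every continuous $f$, the minimax risk is the sum of two moduli of continuity. The first contains the sampling error due to the dimension. It is the ordinary modulus of $f$ at the variable resolution $x\sqrt{\kappa\mathcal N(x)/n}$, with no loss due to non-commutativity. The second accounts for confidence and contamination, and is an operator modulus for multiplicative perturbations. A single estimator attains this risk without knowing $f$ or $\mathcal N$. We make no claim about its computational cost.

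Section 2 sets up the model and some confidence regions, from which section 3 derives an estimate of the effective dimension. Section 4 defines the estimator and states the main results (Propositions 4.2 and 4.3). Section 5 evaluates the risk in examples. The longer proofs are in section 6, and the matrix analysis is in Appendix A.

## 2. Preliminaries

Let $X$ have law $\mathrm P$, and assume that
$$\mathbb E\langle\theta,X\rangle^4\le\kappa\,(\theta^\top G\theta)^2,\qquad\theta\in\mathbb R^d.\tag{2.1}$$
By Minkowski's inequality, for every symmetric matrix $M$,
$$\mathbb E(X^\top MX)^2\le\kappa\,\mathbf{Tr}(|M|G)^2.\tag{2.2}$$
We observe an i.i.d. sample $X_1,\dots,X_n$ from a law $\widetilde{\mathrm P}$ at total variation distance at most $\eta\ge0$ from $\mathrm P$. This covers Huber's model, but not an adversary who sees the sample. The symbol $\mathbb E$ refers to $\mathrm P$. Given $0<\epsilon\le1/8$, put
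$$t=\eta n+\log(1/\epsilon),\qquad\tau=\sqrt{\kappa t/n}.$$
**Throughout, $\tau$ is at most a sufficiently small numerical constant.** In particular $n/\kappa\ge\tau^{-2}\log(1/\epsilon)$ is large.

The letters $c,C$ denote positive numerical constants that may change from line to line. We write $\|\cdot\|_\infty$ for the operator norm, $\|\cdot\|_p$ for the Schatten norms, $\preceq$ for the order of quadratic forms, and $M+x$ for $M+xI$.

The *effective dimension* of $G$ at level $x>0$ is
$$\mathcal N_G(x)=\sum_i\min\{1,\lambda_i/x\}=\min_P\bigl\{\operatorname{rk}P+x^{-1}\mathbf{Tr}[G(I-P)]\bigr\},\tag{2.3}$$
where $P$ ranges over orthogonal projectors. It lies between $\mathbf{Tr}[G(G+x)^{-1}]$ and twice this quantity.

A *profile* is a non-increasing function $\mathcal N:(0,\infty)\to[1,\infty)$ such that $x\mathcal N(x)$ is non-decreasing. Profiles are continuous, and $\max\{1,\mathcal N_G\}$ is one. We put
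$$\delta_{\mathcal N}(x)=\sqrt{\kappa\,\mathcal N(x)/n},\qquad\delta_G=\delta_{\max\{1,\mathcal N_G\}}.$$
The modulus of $f$ at relative resolution $\delta(\cdot)$ is
$$\omega_f(\delta)=\sup\bigl\{|f(x)-f(y)|:\ 0\le y<x,\ \ x-y\le x\,\delta(x)\bigr\},$$
with $x,y$ in the domain of $f$.

We split the sample into three parts of size $n'=\lfloor n/3\rfloor$. From the first part, for integers $k\ge1$, define
$$\mathcal E_k(\theta)=\frac1{n'}\sum_{i=1}^{n'}\min\Bigl\{\langle\theta,X_i\rangle^2,\sqrt{\frac{\kappa n}{k+t}}\Bigr\},\qquad\Delta_k=C_0\sqrt{\frac{\kappa(k+t)}n}.$$
For $x>0$, let $\mathcal C_k(x)$ be the set of matrices $M\succeq0$ such that
$$|\mathcal E_k(\theta)-\theta^\top M\theta|\le\Delta_k\quad\text{whenever}\quad\theta^\top(M+x)\theta<1.$$
These sets are closed and increase with $x$. The next statement is a variant of the bounds in [6, 12, 15].

**Proposition 2.1.** *There is a numerical $C_0\ge1$ such that, with probability at least $1-\epsilon/4$, we have $G\in\mathcal C_k(x)$ for all $k,x$ with $\mathcal N_G(x)\le k$. Moreover, if $\Delta_k\le1/4$ and $M,M'\in\mathcal C_k(x)$, then*
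$$M'+x\preceq2(M+x),\qquad\pm(M'-M)\preceq4\Delta_k(M+x).\tag{2.4}$$

Section 6.1 contains the proof. From now on $c_0=1/(200C_0)$ and $\tau\le c_0$.

## 3. Estimate of the effective dimension

Let $k_0=\lceil c_0^2n/\kappa\rceil$, so that $\Delta_{k_0}\le1/4$.

**Proposition 3.1.** *From the first two parts of the sample one can compute a profile $\widehat{\mathcal N}$, equal to $1$ for large $x$, with the following property. With probability at least $1-\epsilon/2$, the event of Proposition 2.1 holds, $\mathcal N_G\le\widehat{\mathcal N}$, and*
$$\widehat{\mathcal N}(x)\le\max\{1,25\,\mathcal N_G(x)\}\qquad\text{whenever }\mathcal N_G(x)\le k_0.$$

*Proof.* We work on the event of Proposition 2.1. The non-empty sets among the $\mathcal C_{k_0}(x)$ are nested, and compact by (2.4). Choose $W$ in their intersection. For $0\le k\le\min\{k_0,d\}$, let $P_k$ project on $k$ leading eigenvectors of $W$, and let $R_k=\mathbf{Tr}[G(I-P_k)]$.

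Cut the second part of the sample into blocks of size $b=\lceil32\kappa\rceil$. Let $\widehat R_k$ be twice the median of the block averages of $\|(I-P_k)X_i\|^2$. By (2.2) and Chebyshev's inequality, a block average differs from $R_k$ by more than $R_k/2$ with probability at most $1/8+b\eta\le1/4$. By Hoeffding's inequality, $R_k\le\widehat R_k\le3R_k$ for all $k$, except with probability $(k_0+1)e^{-cn/\kappa}\le\epsilon/4$. Put
$$\widehat{\mathcal N}(x)=\max\bigl\{1,\ \min_k\,(k+\widehat R_k/x)\bigr\}.$$
This is a profile, and it dominates $\mathcal N_G$ by (2.3).

If $\mathcal N_G(x)\le k_0$, then $W+x$ and $G+x$ are within a factor $2$ of each other. The number $k$ of eigenvalues of $W$ above $3x$ is therefore at most $\mathcal N_G(x)$. For this $k$,
$$R_k\le4x\,\mathbf{Tr}[G(W+x)^{-1}]\le8x\,\mathcal N_G(x),$$
which gives the claim. ∎

## 4. Robust functional calculus

We will refine a first estimate of $G$ in its own eigenbasis. Let $\mathcal S$ be the family of non-empty subsets of $\{1,\dots,m\}$ that are unions of at most two intervals. For $S\in\mathcal S$, let $P_S$ be the coordinate projector and put
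$$k_S=|S|+5\log(\max S).$$

**Proposition 4.1.** *Let $Z\in\mathbb R^m$ be a fixed linear function of $X$ whose Gram matrix satisfies $\|\Sigma-I\|_\infty\le1/8$. From the third part of the sample one can compute a symmetric $\widehat\Sigma$ with $\|\widehat\Sigma-I\|_\infty\le1/8$ such that, with probability at least $1-\epsilon/4$, there are symmetric $E_1,E_2$ satisfying*
$$\widehat\Sigma-\Sigma=E_1+E_2,\qquad\|E_2\|_\infty\le C\tau,\qquad\|P_SE_1P_S\|_\infty\le C\sqrt{\kappa k_S/n}\quad(S\in\mathcal S).$$

This is proved in section 6.2. Bounds that add a complexity term to a confidence term are familiar [4, 7, 14]. Here the *error itself* is split, and one matrix $E_2$ absorbs the confidence term of all the blocks.

The estimator is defined in three steps. If a required choice is impossible, we set $\widehat G=0$.

1. Choose $D_0\in\bigcap_{x>0}\mathcal C_{\lceil\widehat{\mathcal N}(x)\rceil}(x)$. With $\delta=\delta_{\widehat{\mathcal N}}$, let
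$$\sigma=\inf\{x:\delta(x)\le c_0\},\qquad\bar\sigma=\inf\{x:\delta(x)\le\tau\},$$
so that $0\le\sigma\le\bar\sigma<\infty$.
2. Let $\Pi$ and $Q$ be the spectral projectors of $D_0$ on $(\sigma,\infty)$ and $(\bar\sigma,\infty)$. Put $D=\Pi D_0$ and $A=D^{1/2}$. Identify the range of $\Pi$ with $\mathbb R^m$ through eigenvectors of $D$, sorted by decreasing eigenvalue, and let $A^{-1}$ be the inverse of $A$ on that range.
3. Compute $\widehat\Sigma$ for $Z=A^{-1}\Pi X$, and put
$$\widehat G=A\bigl(\widehat\Sigma-Q\widehat\Sigma Q+Q\bigr)A.$$

The matrix $\widehat G$ depends only on the sample and on $\kappa,\eta,\epsilon$. By construction $\widehat G\succeq\frac34D$.

**Proposition 4.2.** *With probability at least $1-\epsilon$, there is a matrix $G'$ with*
$$(1-C\tau)G\preceq G'\preceq(1+C\tau)G$$
*such that, simultaneously for all continuous $f:[0,\infty)\to\mathbb R$,*
$$\|f(\widehat G)-f(G')\|_\infty\le C\,\omega_f(C\delta_G).$$

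The proof occupies section 6.3. Although $\widehat G$ and $G'$ need not commute, they obey the bound that would hold for commuting matrices whose eigenvalues near $x$ differ by $x\delta_G(x)$.

This guarantee is optimal function by function. Fix a profile $\mathcal N\le d$ and, normalizing the largest eigenvalue, consider the class
$$\mathcal G=\{G:\ 0\preceq G\preceq I,\ \mathcal N_G\le\mathcal N\}.$$
Bounds on the trace or on the rank, and the capacity conditions used for kernel methods, are all of this form. For $f$ continuous on $[0,1]$, define
$$\Omega_f(v)=\sup\bigl\{\|f(G)-f(G')\|_\infty:\ G\in\mathcal G,\ (1-v)G\preceq G'\preceq G\bigr\}.$$
The minimax risk $\mathcal R(f)$ is the infimum of the numbers $u$ for which some estimator $\widehat F$ satisfies
$$\widetilde{\mathrm P}^{\otimes n}\bigl(\|\widehat F-f(G)\|_\infty>u\bigr)\le\epsilon$$
for all $\mathrm P$ obeying (2.1) with $G\in\mathcal G$, and all $\widetilde{\mathrm P}$ within $\eta$ of $\mathrm P$.

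**Proposition 4.3 (Minimax risk).** *Let $\kappa\ge6$. For every profile $\mathcal N\le d$ and every continuous $f:[0,1]\to\mathbb R$,*
$$c\bigl[\omega_f(c\,\delta_{\mathcal N})+\Omega_f(\tau)\bigr]\ \le\ \mathcal R(f)\ \le\ C\bigl[\omega_f(C\delta_{\mathcal N})+\Omega_f(\tau)\bigr].$$
*The upper bound is attained by $f(\widehat G)$, where $f$ is extended by $f(1)$ on $[1,\infty)$.*

See section 6.4 for the proof. The constants inside $\omega_f$ amount to multiplying $n$ by a numerical factor. They do not affect the rates below.

## 5. Exact rates for smooth cut-offs

We keep the assumptions of Proposition 4.3. A cut-off at level $s$ and of width $L$ is
$$f(x)=\chi\bigl((x-s)/L\bigr),\qquad0<L\le s\le1/2,$$
where $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

**Corollary 5.1.** *Let $r=\mathcal N(s)$, and assume that $\sqrt{\kappa r/n}+\tau\le cL/s$. If $\chi$ is $C^\infty$, then, with constants depending only on $\chi$,*
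$$\mathcal R(f)\asymp\frac sL\Bigl[\sqrt{\frac{\kappa r}n}+\tau\Bigr].$$
*If $\chi$ is linear on $[0,1]$, then*
$$\mathcal R(f)\asymp\frac sL\Bigl[\sqrt{\frac{\kappa r}n}+\tau\log\Bigl(2+\min\Bigl\{r,\log\frac L{s\tau}\Bigr\}\Bigr)\Bigr].$$

We prove this in section 6.5. A smooth cut-off at level $s$ can therefore be narrowed to a width of order $s(\sqrt{\kappa\mathcal N(s)/n}+\tau)$, at which point its risk becomes of order one. Corners cost nothing in the sampling term, but they do cost in the robustness term. When $\mathcal N(x)=x^{-a}$, the sampling term is smaller than the term $L^{-1}\sqrt{\kappa/n}$ of the operator norm approach by the factor $s^{1-a/2}$.

Functions that vary on all scales at once give non-parametric rates.

**Corollary 5.2.** *Let $a,b\in(0,1]$, $d\ge n$, and $\mathcal N(x)=\min\{d,x^{-a}\}$ on $(0,1]$. For $f(x)=x^b$, with constants depending only on $b$,*
$$\mathcal R(f)\asymp(\kappa/n)^{\min\{1/2,\ b/a\}}+\tau.$$

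Indeed, $x^b$ is operator monotone, so $\Omega_f(\tau)=1-(1-\tau)^b$. For fixed $K$, the modulus $\omega_f(K\delta_{\mathcal N})$ is of order $\sup_{x\le1}x^b\min\{1,\delta_{\mathcal N}(x)\}$, which is attained at $x=1$ or at $x=(\kappa/n)^{1/a}$. There is no logarithm at the critical exponent $b=a/2$.

## 6. Proofs

Both stages of the estimator rest on one lemma. Let $\psi(z)=\max\{-1,\min\{1,z\}\}$ and $\psi_\pm(z)=\pm\psi(z)+144\min\{1,z^2\}$. We write $\mathcal K$ for the Kullback–Leibler divergence and $\mathsf N$ for Gaussian laws.

**Lemma 6.1.** *Let $h(\vartheta,x)$ be measurable, $\pi$ a prior on $\vartheta$, and $v>0$. With probability at least $1-2e^{-v}$, for both signs and all $\rho$ with $\int\mathbb Eh^2\,d\rho<\infty$,*
$$\frac1{n'}\sum_{i=1}^{n'}\int\psi_\pm\bigl(h(\vartheta,X_i)\bigr)d\rho\le\pm\int\mathbb Eh\,d\rho+C\int\mathbb Eh^2\,d\rho+C\eta+\frac{\mathcal K(\rho,\pi)+v}{n'}.$$

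*Proof.* The PAC-Bayesian inequality [7, Proposition 2.1] states that, for bounded $\phi$, with probability at least $1-e^{-v}$ and for all $\rho$,
$$\frac1{n'}\sum_i\int\phi(\vartheta,X_i)\,d\rho\le\int\log\Bigl(\int e^{\phi}\,d\widetilde{\mathrm P}\Bigr)d\rho+\frac{\mathcal K(\rho,\pi)+v}{n'}.$$
Take $\phi=\psi_\pm(h)$. As $\psi_\pm$ is bounded, replacing $\widetilde{\mathrm P}$ by $\mathrm P$ changes the inner integral by at most $C\eta$. Conclude with $e^{\psi_\pm(z)}\le1\pm z+Cz^2$ and $\log y\le y-1$. ∎

### 6.1. Proof of Proposition 2.1

Fix $k,x$ with $\mathcal N_G(x)\le k$. Put $V=k^{-1}(G+x)^{-1}$ and $\gamma=\sqrt{(k+t)/(\kappa n)}$. As in [7], take
$$\rho_\theta=\mathsf N(\theta,V)^{\otimes2},\qquad\pi=\rho_0,\qquad h=\gamma\langle\theta',X\rangle\langle\theta'',X\rangle.$$
If $\theta^\top(G+x)\theta<1$, then $\mathcal K(\rho_\theta,\pi)\le k$ and, by (2.2),
$$\int\mathbb Eh^2\,d\rho_\theta\le\kappa\gamma^2\bigl(\theta^\top G\theta+\mathbf{Tr}(VG)\bigr)^2\le4\kappa\gamma^2.$$

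The perturbation depends on $G$, so we remove it, in the spirit of [6]. For fixed $X$, let $\bar h=\gamma\langle\theta,X\rangle^2$ and $w$ be the first two moments of $h$ under $\rho_\theta$. Since $|\psi(z)-z|\le z^2$,
$$\Bigl|\psi(\bar h)-\int\psi(h)\,d\rho_\theta\Bigr|\le2\min\{1,w\}.$$
The fourth moment of $h$ is at most $9w^2$, so the Paley–Zygmund inequality gives $\rho_\theta(h^2\ge w/2)\ge1/36$. Hence $\min\{1,w\}\le72\int\min\{1,h^2\}\,d\rho_\theta$, and $\pm\psi(\bar h)\le\int\psi_\pm(h)\,d\rho_\theta$.

Lemma 6.1 with $v=k+\log(8/\epsilon)$ now yields
$$|\mathcal E_k(\theta)-\theta^\top G\theta|\le C\kappa\gamma+\frac{C(k+t)}{n\gamma}\le\Delta_k$$
for all such $\theta$, except with probability $e^{-k}\epsilon/4$. For fixed $k$ the events $\{G\in\mathcal C_k(x)\}$ are nested, so the same probability bound covers all admissible $x$. Summing over $k$ proves the first claim.

For (2.4), let $\nu$ be the larger of $\theta^\top(M+x)\theta$ and $\theta^\top(M'+x)\theta$. Rescaling $\theta$ gives $|\theta^\top(M-M')\theta|\le2\Delta_k\nu\le\nu/2$. The smaller of the two forms is thus at least $\nu/2$, and both inequalities follow. ∎

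### 6.2. Proof of Proposition 4.1

We use as posterior a Poisson version of Maurey's random sampling [17].

For each $S\in\mathcal S$, take a $1/4$-net of the unit sphere of $\mathbb R^S$ with at most $9^{|S|}$ points. An *atom* $a$ consists of a set $S$, a point $u$ of its net and a sign. Put $M_a=\pm uu^\top$ and $k_a=k_S$. At most $i^3$ sets have $\max S=i$, so $\sum_Se^{-k_S}\le1$. Since $18<e^3$, this gives $\sum_ae^{-4k_a}\le1$.

For $p=(p_a)\ge0$, let $M_p=\sum_ap_aM_a$, and let
$$\mathcal P=\Bigl\{p\ge0:\ \sqrt t\,\|M_p\|_1+\sum_ap_a\sqrt{k_a}\le1\Bigr\}.$$
The parameter $\vartheta=(\vartheta_a)$ has independent Poisson coordinates. Their means are $\pi_a=te^{-4k_a}$ under the prior, and $\nu_a=tp_a/\sqrt{k_a}\le t$ under the posterior $\rho_p$. For $p\in\mathcal P$,
$$\mathcal K(\rho_p,\pi)=\sum_a\Bigl(\nu_a\log\frac{\nu_a}{\pi_a}-\nu_a+\pi_a\Bigr)\le4\sum_a\nu_ak_a+t\le5t.$$

The matrix $M(\vartheta)=t^{-1}\sum_a\vartheta_a\sqrt{k_a}\,M_a$ has mean $M_p$ under $\rho_p$. By independence of the coordinates and (2.2) applied to $Z$,
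$$\int\mathbb E\bigl(Z^\top M(\vartheta)Z\bigr)^2d\rho_p\le2\kappa\Bigl(\|M_p\|_1^2+t^{-2}\sum_a\nu_ak_a\Bigr)\le\frac{4\kappa}t.$$
Let $\gamma=t/\sqrt{\kappa n}$ and
$$\mathcal E(p)=\frac1{n'\gamma}\sum_i\int\psi\bigl(\gamma Z_i^\top M(\vartheta)Z_i\bigr)\,d\rho_p.$$
Since $\pm\psi\le\psi_\pm$, Lemma 6.1 gives, with probability at least $1-\epsilon/4$,
$$\sup_{p\in\mathcal P}|\mathcal E(p)-\mathbf{Tr}(\Sigma M_p)|\le\frac{C\gamma\kappa}t+\frac{Ct}{n\gamma}\le C_1\sqrt{\kappa/n}$$
for a numerical $C_1$. Choose as $\widehat\Sigma$ any symmetric matrix within $1/8$ of $I$ that satisfies this inequality in place of $\Sigma$, or $I$ if there is none.

Consider the compact convex set of symmetric matrices
$$\mathcal B=\bigl\{E:\mathbf{Tr}(EM_a)\le\sqrt{k_a}\text{ for all }a\bigr\}+\bigl\{E:\|E\|_\infty\le\sqrt t\bigr\}.$$
By linear programming duality, its support function at $M$ is
$$\min\Bigl\{\sum_ap_a\sqrt{k_a}:\ p\ge0,\ M_p=M\Bigr\}+\sqrt t\,\|M\|_1.$$
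On the above event, $\mathbf{Tr}[(\widehat\Sigma-\Sigma)M_p]\le2C_1\sqrt{\kappa/n}$ for all $p\in\mathcal P$. Therefore $\widehat\Sigma-\Sigma\in2C_1\sqrt{\kappa/n}\,\mathcal B$. This is the required decomposition, because $\|P_SEP_S\|_\infty$ is at most twice the maximum of $|u^\top Eu|$ over the net. ∎

### 6.3. Proof of Proposition 4.2

We work on the event of Proposition 3.1, where $G$ is itself an admissible choice of $D_0$. By (2.4), for positive $x\ge\sigma$,
$$\pm(G-D_0)\preceq6C_0\bigl(\tau+\delta(x)\bigr)(D_0+x),\tag{6.1}$$
and $G+x$, $D_0+x$ are within a factor $2$ of each other.

If $\bar\sigma=0$, then $\widehat G=D_0$, and letting $x\to0$ shows that $G'=\widehat G$ is suitable. Assume then that $\bar\sigma>0$, so that $\delta(\bar\sigma)=\tau$. If $\sigma=0$, replace it by a positive number below $\bar\sigma$ and below the non-zero eigenvalues of $D_0$. This does not change the estimator. Now either $\delta(\sigma)=c_0$ or $D=D_0$. As $x\delta(x)$ is non-decreasing, in both cases
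$$0\preceq D_0-D\preceq c_0^{-1}x\,\delta(x)I,\qquad x\ge\sigma.\tag{6.2}$$

*Construction of $G'$.* Let $\Sigma=A^{-1}\Pi G\Pi A^{-1}$. Applying (6.1) at $\sigma$ and $\bar\sigma$ gives
$$\|\Sigma-I\|_\infty\le1/8,\qquad\|Q(\Sigma-I)Q\|_\infty\le C\tau.$$
In particular $D\preceq2\Pi G\Pi$, whence $\mathcal N_D\le2\mathcal N_G\le2\widehat{\mathcal N}$. Proposition 4.1 applies conditionally on the first two parts of the sample. On its event, put
$$F_1=E_1-QE_1Q,\qquad F_2=E_2-QE_2Q+Q(I-\Sigma)Q.$$
Then $\widehat G=A(\Sigma+F_1+F_2)A$ and $\|F_2\|_\infty\le C\tau$. Since $Q$ commutes with every $P_S$, the matrix $F_1$ obeys the bounds of $E_1$ up to a factor $2$.

The map $U=G^{1/2}\Pi A^{-1}\Sigma^{-1/2}$ is an isometry from $\mathbb R^m$ into $\mathbb R^d$. Define
$$G'=G^{1/2}\bigl(I+U\Sigma^{-1/2}F_2\Sigma^{-1/2}U^\top\bigr)G^{1/2}.$$
Then $\pm(G'-G)\preceq C\tau G$ and $\Pi G'\Pi=A(\Sigma+F_2)A$. Consequently
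$$\Pi(\widehat G-G')\Pi=AF_1A,\qquad Q(G'-D)Q=0.\tag{6.3}$$

*Both matrices are close to $D$.* We claim that $H=G'-D$ is $C$-small in the sense of Appendix A, that is,
$$\pm H\preceq C\delta(x)(D+x),\qquad x\ge\sigma.$$
By (6.1) and (6.2), this holds with $\tau+\delta(x)$ in place of $\delta(x)$, which suffices for $x\le\bar\sigma$. For $x>\bar\sigma$, write $q=Q\theta$ and $p=\theta-q$. We have $q^\top Hq=0$ by (6.3), and the bound at $\bar\sigma$ gives
$$|p^\top Hp|\le C\bar\sigma\,\delta(\bar\sigma)\|p\|^2,\qquad|p^\top Hq|\le C\sqrt{\bar\sigma}\,\delta(\bar\sigma)\|p\|\,\|Aq\|.$$
Since $\sqrt x\,\delta(x)$ is non-decreasing, we may replace $\bar\sigma$ by $x$ on the right-hand sides. The claim follows.

By Lemma A.2 with $N=n/\kappa$, the matrix $\widehat G-D=\Pi H\Pi+AF_1A$ is also $C$-small. Moreover $D+\sigma\preceq C(B+\sigma)$ for $B=G'$ and for $B=\widehat G$. Apply Lemma A.3 to these two matrices and Lemma A.2 to their difference. We obtain
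$$\|f(\widehat G)-f(G')\|_\infty\le C\tag{6.4}$$
for every function $f$ that is regular in the sense of Appendix A.

*Smoothing.* Let $f$ be continuous and $\omega=\omega_f(\delta/c_0)+\operatorname{osc}_{[0,\sigma]}f$. Put $y_0=\sigma$ and $y_{i+1}=y_ie^{\delta(y_i)}$. The $y_i$ tend to infinity, and $f$ oscillates by at most $\omega$ on each $[y_i,y_{i+1}]$.

Fix a smooth step $\chi_0$ that increases from $0$ to $1$ inside $(0,1)$. Let $\widetilde f=f(\sigma)$ on $[0,\sigma]$, and on $[y_i,y_{i+1}]$ let
$$\widetilde f(x)=f(y_i)+\bigl(f(y_{i+1})-f(y_i)\bigr)\chi_0\Bigl(\frac{\log(x/y_i)}{\delta(y_i)}\Bigr).$$
Keep $\widetilde f$ constant from the first $y_i$ that exceeds both spectra. Then $|f-\widetilde f|\le\omega$ on the spectra, and $\widetilde f$ is $C\omega$ times a regular function. By (6.4), $\|f(\widehat G)-f(G')\|_\infty\le C\omega$.

If the original $\sigma$ was positive, then $\delta\ge c_0$ on $(0,\sigma]$, so $\operatorname{osc}_{[0,\sigma]}f\le\omega_f(\delta/c_0)$. Otherwise let the substitute value tend to $0$, which does not affect $G'$. Finally, by Proposition 3.1, at each $x$ either $\delta(x)\le5\delta_G(x)$ or $\delta_G(x)\ge c_0$. Hence $\omega_f(\delta/c_0)\le\omega_f(5\delta_G/c_0)$. ∎

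### 6.4. Proof of Proposition 4.3

If $G\in\mathcal G$ and $0\preceq G'\preceq G$, then $G'\in\mathcal G$. By the two monotonicity properties of a profile, $\mathcal G$ contains $xP$ whenever $x\le1$ and $P$ is a projector of rank at most $\mathcal N(x)$. Cutting the segment from $G$ to $G'$ into $k$ equal steps shows that
$$\Omega_f(v)\le k\,\Omega_f(2v/k),\qquad v\le1/2.\tag{6.5}$$

*Upper bound.* Extending $f$ by a constant does not increase $\omega_f$, and $\delta_G\le\delta_{\mathcal N}$. With $G'$ as in Proposition 4.2, the matrix $G''=G'/(1+C\tau)$ lies between $(1-2C\tau)G$ and $G$. Hence $\|f(G)-f(G'')\|_\infty\le\Omega_f(2C\tau)$. As $G'$ and $G''$ commute, comparison with matrices of rank one gives $\|f(G')-f(G'')\|_\infty\le\Omega_f(C\tau)$. Conclude with (6.5).

*Lower bound by $\Omega_f$.* We use a two-point argument, as in [8, 10]. Let $G\in\mathcal G$ and $(1-\tau/6)G\preceq G'\preceq G$. Put $p'=\log(1/(2\epsilon))/(2n)$ and $p=\eta+p'$, so that $\tau^2/(3\kappa)\le p\le1/4$. With $\nu=\mathsf N(0,G'/(1-p))$, let
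$$\mathrm P_0=(1-p)\nu+p\,\mathsf N(0,0),\qquad\mathrm P_1=(1-p)\nu+p\,\mathsf N\bigl(0,(G-G')/p\bigr).$$
Their Gram matrices are $G'$ and $G$, and their kurtoses are at most $4+\tau^2/(12p)\le\kappa$.

In each law, move a mass $\eta$ from the second component to the first. Both resulting sample laws dominate $(1-p')^n\nu^{\otimes n}$, whose mass exceeds $e^{-2np'}=2\epsilon$. Therefore $\mathcal R(f)\ge\frac12\|f(G)-f(G')\|_\infty$. By (6.5), $\mathcal R(f)\ge c\,\Omega_f(\tau)$.

*Lower bound by $\omega_f$.* Let $0\le y<x\le1$ with $x-y\le x\delta_{\mathcal N}(x)/15$. We show that $\mathcal R(f)\ge u:=|f(x)-f(y)|/4$.

Put $k=\lfloor\mathcal N(x)\rfloor$ and work in $\mathbb R^k\subset\mathbb R^d$, where all matrices between $0$ and $xI$ belong to $\mathcal G$. With $q=3/\kappa$, associate with $G$ the uncontaminated law $(1-q)\mathsf N(0,0)+q\,\mathsf N(0,G/q)$. It has Gram matrix $G$ and satisfies (2.1). Say that an estimator *succeeds* if its error is less than $u$.

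Suppose first that $\delta_{\mathcal N}(x)\le5$. Then $h=(x-y)/y\le\delta_{\mathcal N}(x)/10\le1/2$. Let $\mathcal V$ consist of $0$ and a maximal family of unit vectors with $|\langle v,v'\rangle|\le\sqrt3/2$. The standard bound $e^{-ka^2/2}$ for the measure of a cap $\{\langle v,\cdot\rangle>a\}$ gives
$$|\mathcal V|\ge\max\{2,e^{3k/8}/2\}\ge e^{3k/16}.$$
For the matrices $G_v=yI+(x-y)vv^\top$, the success events are disjoint, because $\|vv^\top-v'v'^\top\|_\infty\ge1/2$. The second moment of the likelihood ratio with respect to $v=0$ is at most
$$\bigl[1+q\bigl((1-h^2)^{-1/2}-1\bigr)\bigr]^n\le e^{qnh^2}\le e^{0.06k}\le|\mathcal V|^{1/2}.$$
By the Cauchy–Schwarz inequality, the average success probability is at most $|\mathcal V|^{-1/4}\le2^{-1/4}<1-\epsilon$.

Suppose now that $\delta_{\mathcal N}(x)>5$, so that $k\ge2qn+2$. Draw $v$ uniformly on the sphere and let $G_v=xI-(x-y)vv^\top$. Each observation is the product of a Bernoulli variable of mean $q$ and of
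$$q^{-1/2}\bigl(\sqrt y\,\xi+\sqrt{x-y}\,Y\bigr),\qquad\xi\sim\mathsf N(0,I),\quad Y\sim\mathsf N(0,I-vv^\top).$$
With probability at least $1/2$, at most $k-2$ Bernoulli variables are non-zero. The sample is then a function of independent noise and of $k-2$ copies of $Y$. Given these, $v$ is uniform on the unit circle orthogonal to the copies, by rotation invariance.

A given estimate can succeed for both $v$ and $v'$ only if the lines they span make an angle less than $\pi/6$. Its conditional success probability is thus at most $1/3$, and it fails with probability at least $1/3>\epsilon$. ∎

### 6.5. Proof of Corollary 5.1

Only pairs with $x>s$ and $y<2s$ contribute to $\omega_f(C\delta_{\mathcal N})$. For them $x-y\le Cx\delta_{\mathcal N}(s)\le x/2$, so $x\le4s$. On the other hand, $f$ increases by $1$ over $[s,s+L]$, where $x\delta_{\mathcal N}(x)\ge s\delta_{\mathcal N}(s)$. Both scalar moduli in Proposition 4.3 are therefore of order $s\delta_{\mathcal N}(s)/L$. In the same way, with $u=s\tau/L$, matrices of rank one give $\Omega_f(\tau)\ge cu$.

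*Upper bounds on $\Omega_f$.* Let $G\in\mathcal G$ and $(1-\tau)G\preceq G'\preceq G$. The function $\varphi(x)=x/(x+s)$ is concave and operator monotone, so
$$0\preceq\varphi(G)-\varphi(G')\preceq\tau\varphi(G).\tag{6.6}$$
A smooth function with compactly supported derivative is Lipschitz for the operator norm, by Fourier inversion. Choose a non-decreasing such function $h$, equal to $y/(1-y)$ on $[0,2/3]$. Then
$$f(x)=\chi\Bigl(\frac sL\bigl[h(\varphi(x))-1\bigr]\Bigr).$$
Thus $f(G)=\chi(B)$ and $f(G')=\chi(B')$ with $\|B-B'\|_\infty\le Cu$. For smooth $\chi$ this gives $\Omega_f(\tau)\le C_\chi u$.

In the linear case, $\chi(x)=(|x|-|x-1|+1)/2$. Composing with another non-decreasing function of the same kind, equal to the identity on $[0,1]$, we may assume that $B$ and $B'$ have norm at most $C$. The inequality of [3],
$$\bigl\||M|-|M'|\bigr\|_\infty\le C\|M-M'\|_\infty\log\Bigl(2+\log\frac{\|M\|_\infty+\|M'\|_\infty}{\|M-M'\|_\infty}\Bigr),$$
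then gives $\Omega_f(\tau)\le Cu\log(2+\log(1/u))$.

By [5], $\|g(M)-g(M')\|_p\le Cp\|M-M'\|_p$ for $p\ge2$, symmetric $M,M'$ and $1$-Lipschitz $g$. Now $f$ is a $Cs/L$-Lipschitz function of $\varphi$, and (6.6) gives $\|\varphi(G)-\varphi(G')\|_p\le\tau r^{1/p}$. Taking $p=2+\log r$ yields $\Omega_f(\tau)\le Cu\log(2+r)$.

*Lower bound in the linear case.* We adapt the classical example based on the Hilbert matrix (see [9]). Let $m=\lfloor\min\{r/3,\log_2(1/u)\}\rfloor$. Since $\Omega_f(\tau)\ge cu$, we may assume that $m$ is large. Put $b_i=2^{-i}$, $J_{ij}=1/(j-i)$ for $i\ne j$, $J_{ii}=0$, and
$$B=\operatorname{diag}(b_1,\dots,b_m,-b_1,\dots,-b_m),\qquad Y=\begin{pmatrix}0&-V\\V^\top&0\end{pmatrix},\qquad V_{ij}=\frac{J_{ij}}{b_i+b_j}.$$
Hilbert's inequality gives $\|YB-BY\|_\infty=\|J\|_\infty\le\pi$. Writing $(b_i+b_j)^{-1}=\int_0^\infty e^{-\xi b_i}e^{-\xi b_j}d\xi$ gives $\|Y\|_\infty\le\pi2^{m-1}$. The upper right block of $YB_+-B_+Y$ has entries $b_iV_{ij}$, so that
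$$\|YB_+-B_+Y\|_\infty\ge\frac1m\sum_{i<j}\frac{b_i-b_j}{(b_i+b_j)(j-i)}\ge c\log m.$$

Let $z=u/(4\pi)$ and $B_z=e^{zY}Be^{-zY}$. Then $z\|Y\|_\infty\le1/8$. Integrating the derivative in $z$, we get $\|B_z-B\|_\infty\le\pi z$ and
$$\|(B_z)_+-B_+\|_\infty\ge z(1-z\|Y\|_\infty)\,\|YB_+-B_+Y\|_\infty\ge cz\log m.$$
On $\mathbb R^{2m}$, take $G=sI+LB$ and $G'=sI+L(B_z-\pi zI)$. Then $G\in\mathcal G$, because $G\preceq\frac32sI$ and $\mathcal N(3s/2)\ge2r/3\ge2m$. Also $0\preceq G-G'\preceq\frac12s\tau I\preceq\tau G$. Finally $f(G)=B_+$, while $f(G')$ is within $\pi z$ of $(B_z)_+$. Hence $\Omega_f(\tau)\ge cu\log m$. ∎

## Appendix A. Functions of symmetric matrices

Let $D=\operatorname{diag}(\mu_1,\dots,\mu_d)$ with $\mu_1\ge\dots\ge\mu_d$. Write $f[a,b]$ for the divided difference of $f$, with $f[a,a]=f'(a)$. For symmetric $H$, let $\mathcal L_f(H)$ be the matrix with entries $f[\mu_i,\mu_j]H_{ij}$.

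The first lemma refines the usual bisection argument for triangular truncation.

**Lemma A.1.** *Let $J$ be an interval of indices, with $|f'|\le1$ on the convex hull of $\{\mu_i:i\in J\}$. Let $e_j$ be the maximum of $\|P_SHP_S\|_\infty$ over the unions $S\subset J$ of at most two intervals with $|S|\le2^{-j}|J|$. Then*
$$\|P_J\mathcal L_f(H)P_J\|_\infty\le10\sum_{0\le j\le\log_2|J|}(j+1)e_j.$$

*Proof.* We may assume that $|f'|\le1$ on $\mathbb R$. Write $\mathcal L=\mathcal L_f(H)$. Two kinds of blocks are easy to bound.

(i) If $\mu_i$ is constant on $U$, then $\|P_U\mathcal LP_V\|_\infty\le\|P_UHP_V\|_\infty$.

(ii) If $|\mu_i-z|\le h$ on $U$ and $|\mu_i-z|\ge2h>0$ on $V$, then $\|P_U\mathcal LP_V\|_\infty\le3\|P_UHP_V\|_\infty$. Indeed,
$$f[a,b]=\frac{(f(b)-f(z))-(f(a)-f(z))}{b-z}\sum_{k\ge0}\Bigl(\frac{a-z}{b-z}\Bigr)^k$$
is a series of products of a function of $a$ by a function of $b$, and the bounds on these products sum to at most $3$.

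Let $\alpha_j$ be the maximum of $\|P_S\mathcal LP_S\|_\infty$ over intervals $S\subset J$ with $|S|\le2^{-j}|J|$. Let $\beta_j$ be the maximum of $\|P_U\mathcal LP_V\|_\infty$ over intervals $U,V\subset J$ with $|U|+|V|\le2^{-j}|J|$ whose eigenvalues lie strictly on opposite sides of some point $z$.

Splitting $S$ at a median eigenvalue and using (i) twice gives
$$\alpha_j\le\alpha_{j+1}+\beta_j+2e_j.$$
For a pair $U,V$, let $h$ be a median of $|\mu_i-z|$ on $U\cup V$. Call an index inner if $|\mu_i-z|<h$ and outer if $|\mu_i-z|>h$. The inner–inner and outer–outer blocks share no rows or columns, so together they have norm at most $\beta_{j+1}$. The two inner–outer blocks fall under (ii), with center $z\pm h/2$. The remaining rows and columns fall under (i). Hence
$$\beta_j\le\beta_{j+1}+8e_j.$$
All these quantities vanish for $j>\log_2|J|$, and summation concludes the proof. ∎

From now on $\sigma>0$, and $D\succeq0$ has $m$ non-zero eigenvalues, all larger than $\sigma$. We keep the notation $\Pi$, $A$, $\mathcal S$, $k_S$ of section 4. Let $\delta:[\sigma,\infty)\to(0,1]$ be non-increasing, with
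$$\zeta(x)=\sqrt x\,\delta(x)$$
non-decreasing. Let $K\ge1$. In the rest of the appendix, constants may depend on $K$.

A symmetric matrix $H$ is *$K$-small* if $\pm H\preceq K\delta(x)(D+x)$ for all $x\ge\sigma$. A function $f\in C^3[0,\infty)$ is *regular* if it is constant on $[0,\sigma]$ and near infinity, and if $f_j=(x\,\partial_x)^jf$ satisfies $|f_j|\le\delta^{-j}$ for $j=1,2,3$.

**Lemma A.2.** *Let $N>0$, and assume that $\mathcal N_D\le KN\delta^2$ on $[\sigma,\infty)$. Let $E$ be symmetric, with $\|P_SEP_S\|_\infty\le K\sqrt{k_S/N}$ for all $S\in\mathcal S$. Then $AEA$ is $C$-small. If moreover $H$ is $K$-small and $\Pi H\Pi=AEA$, then $\|\mathcal L_f(H)\|_\infty\le C$ for every regular $f$.*

*Proof.* For $l\ge1$, put $x_l=2^{l-1}\sigma$, $I_l=\{i:x_l<\mu_i\le2x_l\}$ and $m_l=\#\{i:\mu_i>x_l\}$. Then $m_l\le KN\delta(x_l)^2$. The compression of $E$ to the first $k$ indices has norm at most $C\sqrt{k/N}$. For $x\ge\sigma$,
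$$\sum_{l\ge1:\,x_l\le x}\frac{x_lm_l}N\le\frac2N\sum_i\min\{x,\mu_i\}\le2K\zeta(x)^2.\tag{A.1}$$

Let $v=A\theta$, with components $v_l$ on the sets $I_l$, and let $v_+=\sum_{x_l>x}v_l$. Then
$$v^\top Ev=v_+^\top Ev_++\sum_{x_l\le x}v_l^\top E\Bigl(v_l+2\sum_{l'>l}v_{l'}\Bigr).$$
Since $\|v_l\|\le\sqrt{2x_l}\,\|P_{I_l}\theta\|$, the Cauchy–Schwarz inequality and (A.1) give
$$|v^\top Ev|\le C\delta(x)\|v\|^2+C\zeta(x)\|\theta\|\,\|v\|\le C\delta(x)\,\theta^\top(D+x)\theta.$$
This is the first claim. For the second, we split $\mathcal L_f(H)$ into blocks.

*Neighboring scales.* On $[x_l,4x_l]$ we have $|f'|\le1/(x_l\delta(x_l))$. By Lemma A.1, the compression of $\mathcal L_f(H)$ to a non-empty set $I_l\cup I_{l+1}$ has norm at most
$$\frac C{\delta(x_l)}\sum_{j\le\log_2m_l}(j+1)\sqrt{\frac{2^{-j}m_l+5\log m_l}N}\le\frac C{\delta(x_l)}\sqrt{\frac{m_l}N}\le C.$$
The block tridiagonal part of $\mathcal L_f(H)$ therefore has norm at most $C$.

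*Distant scales.* Let $I_0$ index the kernel of $D$, and put $x_0=\sigma$. The block $I_0\times I_0$ vanishes, since $f'(0)=0$. What remains is $T+T^\top$, where
$$T=\sum_{l\ge0}U_l\,\mathcal L_f(H)P_{I_l},\qquad U_0=\Pi,\qquad U_l=\mathbf 1\{D>4x_l\}\quad(l\ge1).$$
Let $a_l=\|A^{-1}U_lHP_{I_l}\|_\infty$. Smallness at $\sigma$ gives $a_0\le C\zeta(\sigma)$, and $a_l^2\le Cx_lm_l/N$ for $l\ge1$. By (A.1), $\sum_{x_l\le x}a_l^2\le C\zeta(x)^2$. Define
$$g_l(\mu)=\mathbf 1\{\mu>x_l\}\,\mu^{-1/2}\int_{x_l}^\mu\frac{dx}{x\,\delta(x)}.$$
In the $l$-th term of $T$, a row eigenvalue $\mu$ and a column eigenvalue $\mu'$ satisfy $\mu'\le\mu/2$, and
$$\sqrt\mu\,f[\mu,\mu']=\frac{(f(\mu)-f(x_l))-(f(\mu')-f(x_l))}{\sqrt\mu}\sum_{k\ge0}(\mu'/\mu)^k.$$
Both differences in the numerator are at most $\sqrt\mu\,g_l(\mu)$ in absolute value. Hence, for unit vectors $\theta,\theta'$,
$$|\theta^\top T\theta'|\le4\sum_la_l\|g_l(D)\theta\|\,\|P_{I_l}\theta'\|\le4\sup_\mu\Bigl(\sum_la_l^2g_l(\mu)^2\Bigr)^{1/2}.$$
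By Minkowski's integral inequality, for $\mu>\sigma$ the last square root is at most
$$C\mu^{-1/2}\int_\sigma^\mu\frac{\zeta(x)}{x\,\delta(x)}\,dx=C\mu^{-1/2}\int_\sigma^\mu\frac{dx}{\sqrt x}\le2C.\qquad∎$$

**Lemma A.3.** *Let $B\succeq0$ be such that $H=B-D$ is $K$-small and $D+\sigma\preceq K(B+\sigma)$. For every regular $f$,*
$$\|f(B)-f(D)-\mathcal L_f(H)\|_\infty\le C.$$

*Proof.* We use the almost analytic extensions of Dyn'kin and of Helffer and Sjöstrand, in polar coordinates $z=xe^{i\alpha}$, $|\alpha|\le\pi$. Fix a smooth $\chi_1$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$F(z)=f(x)+\chi_1\bigl(\alpha/\delta(x)\bigr)\bigl(i\alpha f_1(x)-\tfrac12\alpha^2f_2(x)\bigr)$$
for $x\ge\sigma$, and $F=f(0)$ for $x<\sigma$. This function is Lipschitz and constant near infinity.

For $|\alpha|<\delta(x)$ we have $(x\partial_x+i\partial_\alpha)F=-\alpha^2f_3/2$. Elsewhere this expression is $O(1/\delta(x))$, because $|x\delta'|\le\delta/2$ almost everywhere. Thus
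$$|\bar\partial F(z)|\le\frac C{x\,\delta(x)}\min\Bigl\{1,\frac{\alpha^2}{\delta(x)^2}\Bigr\}\mathbf 1\{x\ge\sigma\}.\tag{A.2}$$
The Cauchy–Pompeiu formula gives $f(\mu)=f(\infty)+\pi^{-1}\iint\bar\partial F(z)(\mu-z)^{-1}x\,dx\,d\alpha$. With $R=(D-z)^{-1}$, the resolvent identity yields
$$f(B)-f(D)-\mathcal L_f(H)=\frac1\pi\iint\bar\partial F(z)\,RH(B-z)^{-1}HR\ x\,dx\,d\alpha.\tag{A.3}$$
Since $|\mu-z|\ge(\mu+x)|\alpha|/\pi$ for $\mu\ge0$, and $D+x\preceq K(B+x)$ for $x\ge\sigma$,
$$\|(D+x)^{1/2}(B-z)^{-1}(D+x)^{1/2}\|_\infty\le C/|\alpha|.\tag{A.4}$$

Put $\zeta(0)=\zeta(\sigma)$. For an eigenvalue $\mu$ of $D$ and $x\ge\sigma$, let $w_x(\mu)=\zeta(x)\zeta(\mu)$ if $\mu\le x$, and $w_x(\mu)=\delta(x)^2\mu$ otherwise. We claim that, for $v\in\mathbb C^d$,
$$\|(D+x)^{-1/2}Hv\|^2\le C\sum_iw_x(\mu_i)|v_i|^2.\tag{A.5}$$
For the part of $v$ where $\mu_i>x$, this is smallness at $x$. Split the other part into vectors $v^{(q)}$, $q\ge0$, supported where $2^{-q-1}<\zeta(\mu_i)/\zeta(x)\le2^{-q}$. Let $y\le x$ be the maximum of $\sigma$ and of the eigenvalues in the $q$-th group. Smallness at $y$ gives
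$$\|(D+x)^{-1/2}Hv^{(q)}\|\le\|(D+y)^{-1/2}Hv^{(q)}\|\le C2^{-q}\zeta(x)\|v^{(q)}\|.$$
Summing over $q$ with the Cauchy–Schwarz inequality proves (A.5).

By (A.2)–(A.5), it remains to bound, for each eigenvalue $\mu$ of $D$,
$$\int_\sigma^\infty\!\!\int_{-\pi}^\pi\frac{\min\{1,\alpha^2/\delta(x)^2\}}{|\alpha|\,\delta(x)}\,\frac{w_x(\mu)}{|\mu-z|^2}\,d\alpha\,dx.$$
On $\mu/2\le x\le2\mu$ we have $\delta(x)\asymp\delta(\mu)$, $w_x(\mu)\le C\delta(\mu)^2\mu$ and $\int|\mu-z|^{-2}dx\le C/(\mu|\alpha|)$. This range contributes at most
$$C\delta(\mu)\int\min\{\alpha^{-2},\delta(\mu)^{-2}\}\,d\alpha\le C.$$

Elsewhere $|\mu-z|\ge\max\{\mu,x\}/2$, and integration in $\alpha$ produces a factor $C\log(e/\delta(x))$. The range $x<\mu/2$ contributes at most $C$, because $\delta\log(e/\delta)\le1$. For $x>2\mu$, put $\bar\mu=\max\{\mu,\sigma\}$ and use $\delta(x)\ge\delta(\bar\mu)\sqrt{\bar\mu/x}$. The contribution is at most
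$$C\zeta(\bar\mu)\int_{\bar\mu}^\infty x^{-3/2}\log\frac e{\delta(x)}\,dx\le C\delta(\bar\mu)\log\frac e{\delta(\bar\mu)}\le C.\qquad∎$$
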